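# When does a compact solution set imply Levitin–Polyak well-posedness in polynomial vector optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract** For convex multicriteria problems in finite dimensions, Huang and Yang showed that six notions of Levitin–Polyak well-posedness are all equivalent to nonemptiness and compactness of the weakly efficient set. We ask how far convexity can be dropped when the data are polynomials on $R^n$. For unconstrained quadratic problems with at most three criteria it can be dropped altogether: a nonempty bounded weakly efficient set forces strong convexity, although the S-lemma fails for three quadratics. With five quadratic criteria, we construct an unconstrained problem that has exactly one weakly efficient point and is well-posed in none of the six senses. For one quadratic objective and one quadratic inequality, the equivalence survives for exactly the three generalized notions. With further examples, this decides every combination of degree at least two, number of criteria and number of inequality constraints except one: the case of four unconstrained quadratic criteria remains open.

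**Keywords** Nonconvex vector optimization · (generalized) Levitin–Polyak well-posedness · Quadratic map · Penalty methods

## 1 Introduction

Well-posedness in the sense of Tykhonov [12] and of Levitin and Polyak [8] requires approximate solutions to approach exact ones. Huang and Yang [7] introduced six such notions for constrained vector optimization. For convex problems in finite dimensions, ordered by $R^l_+$, they proved that each notion holds exactly when the weakly efficient set is nonempty and compact ([7], Theorems 2.9 and 2.10). We study how far this result extends to nonconvex polynomial data.

Let $C\subset R^l$ and $K\subset R^m$ be pointed closed convex cones with nonempty interiors, and fix $e\in\operatorname{int}C$. Write $y\le_C y'$ if $y'-y\in C$. The problem is

$$\text{(VP)}\qquad \inf f(x)\quad\text{s.t. } x\in R^n,\ g(x)\in K,$$

where $f:R^n\to R^l$ and $g:R^n\to R^m$ are polynomial maps of degree at most $p$, with $p\ge2$. We say that (VP) is of *class* $(l,m,p)$; the dimension $n$ is unrestricted. If $m=0$, there is no constraint. Constraints written as $\gamma(x)\le0$ mean $g=-\gamma$ and $K=R^m_+$.

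Let $X_0$ be the feasible set, and put

$$N=\{y\in R^l: f(x)-y\notin-\operatorname{int}C\ \text{ for all }x\in X_0\}.$$

This set is closed, and $N-C=N$. The weakly efficient set is $X^*=X_0\cap f^{-1}(N)$, and the set of infimal points is $V=N\cap\operatorname{cl}f(X_0)$. We write $d_A$ for the distance to a set $A$. The function $\xi(y)=\min\{t:y\le_C te\}$ is continuous, monotone and sublinear, and it is negative exactly on $-\operatorname{int}C$.

**Definition 1.1** ([7]) Consider the following conditions on a sequence $\{x_k\}$:

- (I) $d_V(f(x_k))\to0$;
- (II) $f(x_k)\le_C v_k+\epsilon_ke$ with $v_k\in V$ and $0<\epsilon_k\to0$;
- (III) $\liminf_k\inf_{v\in V}\xi(v-f(x_k))\ge0$.

(VP) is *Levitin–Polyak (LP) well-posed* of type I, II or III if $X^*\neq\emptyset$ and every sequence satisfying the corresponding condition and $d_{X_0}(x_k)\to0$ has a limit point in $X^*$. Replacing $d_{X_0}(x_k)\to0$ by $d_K(g(x_k))\to0$ gives the three types of *generalized* LP well-posedness.

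In both versions, type III well-posedness implies type II, type II implies type I, and type I implies that $X^*$ is nonempty and compact ([7], Remark 1). Our results on the converse hold for all cones $C$ and $K$ as above.

| Class $(l,m,p)$ | A nonempty compact $X^*$ implies |
|---|---|
| $(1,0,2)$, $(2,0,2)$, $(3,0,2)$, $(1,0,3)$ | all six notions |
| $(1,1,2)$ | exactly the three generalized notions |
| $(4,0,2)$ | not decided here |
| every other class | none of the six, even if $X^*$ is a single point |

The main results are the positive one for $(3,0,2)$ and the counterexample for $(5,0,2)$.

**Remark 1**

(1) Compactness of $X^*$ has been characterized under convexity or generalized convexity [1, 5]. Without convexity, coercivity implies well-posedness [2], and conditions at infinity imply compactness and stability of $X^*$ [9]. In Theorem 2.1 we deduce coercivity and convexity from compactness of $X^*$ alone.

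(2) For two quadratic criteria, $f(R^n)+C$ is convex (see [3, 4]), and Theorem 2.1 follows easily by scalarization. For three, this hidden convexity fails. The recent paper [6] characterizes when it holds for three homogeneous forms. For instance, $f=(x_2x_3,x_3x_1,x_1x_2)$ with $C=R^3_+$ has $0\in X^*$, since the product of its components is a square. Yet no nonzero weighted sum of the components is bounded below.

Section 2 contains the positive results and Sect. 3 the counterexamples. Section 4 draws a consequence for penalty methods.

## 2 Characterizations of (generalized) LP well-posedness for quadratic problems

Until Theorem 2.2, let $m=0$, let $f$ have degree at most two, and let $q$ be its homogeneous quadratic part. Put

$$\Delta=\{\lambda\in R^l:\lambda\cdot e=1,\ \lambda\cdot c\ge0\text{ for all }c\in C\},\qquad f_\lambda=\lambda\cdot f,\qquad q_\lambda=\lambda\cdot q.$$

Recall that $y\in\operatorname{int}C$ if and only if $\lambda\cdot y>0$ for all $\lambda\in\Delta$. We use the same letter for a homogeneous quadratic map and its symmetric bilinear map, so that $q(h)=q(h,h)$.

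**Lemma 2.1**

(1) *If $q_\lambda$ is positive definite for some $\lambda\in\Delta$, then $f(R^n)\subset f(X^*)+C$.*

(2) *If $X^*$ is bounded and $f_\lambda$ is bounded below for some $\lambda\in\Delta$, then $q(h)\in\operatorname{int}C$ for all $h\ne0$.*

*Proof* (1) For each $\bar x$, the coercive function $f_\lambda$ has a minimizer on $\{x:f(x)\le_Cf(\bar x)\}$, and this minimizer is weakly efficient.

(2) Suppose that $f_\mu$ is bounded below, where $\mu\in\Delta$. Then $q_\mu$ is positive semidefinite, and the minimizers of $f_\mu$ form a translate of its kernel. They lie in $X^*$, so $q_\mu$ is positive definite. This applies to $\mu=\lambda$. By (1), every $f_\mu$ is then bounded below, so it applies to every $\mu\in\Delta$. □

We shall show that the remaining situation is impossible.

**Assumption 2.1** $l=3$, $X^*$ is nonempty and bounded, and no $f_\lambda$ with $\lambda\in\Delta$ is bounded below.

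This assumption is in force in Lemmas 2.2–2.5. After translations, we have $0\in X^*$ and $f(x)=2Lx+q(x)$ with $L$ linear. Define

$$F(x,s)=q(x)+2sLx,\qquad (x,s)\in R^{n+1}.$$

For $s\ne0$ we have $F(x,s)=s^2f(x/s)$. Since $0\in X^*$, continuity gives

$$F(z)\notin-\operatorname{int}C,\qquad\forall z\in R^{n+1}.\tag{1}$$

We use the theorem of Dines [3]: the range of a homogeneous quadratic map from a Euclidean space into $R^2$ is convex.

**Lemma 2.2** *The set $N$ contains no line, and $S=N\cap(f(X^*)+C)$ is bounded.*

*Proof* The first part is the usual homogenization argument for the S-lemma [11]. Suppose $y+Rv\subset N$ with $v\ne0$. The map $G(x,s)=F(x,s)-s^2y$ avoids the open convex cone $Rv-\operatorname{int}C$ when $s\neq0$, and hence also when $s=0$. By Dines' theorem in the plane $R^3/Rv$, the cone $G(R^{n+1})+Rv$ is convex. Separating these two disjoint cones gives $\lambda\in\Delta$ with $\lambda\cdot G\ge0$. Then $f_\lambda\ge\lambda\cdot y$, contrary to Assumption 2.1.

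Now suppose $f(x_k)+c_k\in N$ with $x_k\in X^*$, $c_k\in C$ and $\|c_k\|\to\infty$. We may assume $x_k\to\bar x$ and $c_k/\|c_k\|\to c$. For each real $t$, the point $f(x_k)+tc_k/\|c_k\|$ lies in $N-C=N$ when $k$ is large. Thus $N$ contains the line $f(\bar x)+Rc$, which is impossible. □

For $z\in R^{n+1}$, consider the subspace $E_z=\{F(z,h):h\in R^{n+1}\}$ of $R^3$.

**Lemma 2.3** *If $F(z)\in-C$ and $E_z\ne\{0\}$, then $E_z=\lambda^\perp$ for a unique $\lambda\in\Delta$.*

*Proof* If $F(z,h)\in-\operatorname{int}C$, then $F(z+th)\in-\operatorname{int}C$ for small $t>0$, contrary to (1). So $E_z$ misses $-\operatorname{int}C$, and it suffices to exclude $\dim E_z=1$.

Suppose $F(z,h)=\phi(h)v$, where $v\ne0$ and $\phi$ is a nonzero linear functional. By Lemma 2.2, $Rv\not\subset N$. Hence $F(h)+\sigma v\in-\operatorname{int}C$ for some $h$ and $\sigma$. Moving $h$ slightly, we may assume $\phi(h)\ne0$. We have

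$$F(h+tz)=F(h)+\big(2t\phi(h)+t^2\phi(z)\big)v.$$

If $\phi(z)=0$, choose $t$ so that the coefficient of $v$ equals $\sigma$. If $\phi(z)\ne0$, rescale so that $\phi(z)=1$ and $v=F(z)\in-C$, and choose $t$ so that the coefficient exceeds $\sigma$. In either case we contradict (1). □

Let

$$D=\{d\in R^n:\|d\|=1,\ q(d)\in-C\}.$$

This set is compact and symmetric, and it may be empty. Moreover,

$$Ld\notin R\,q(d),\qquad\forall d\in D.\tag{2}$$

Indeed, otherwise $f(td)\in-C\subset N$ for all large $t$, and $X^*$ would be unbounded. In particular, $0\ne Ld\in E_{(d,0)}$. By Lemma 2.3, $E_{(d,0)}=\lambda_d^\perp$ for a unique $\lambda_d\in\Delta$. Clearly $\lambda_{-d}=\lambda_d$, and

$$\lambda_d\cdot Ld=0,\qquad\lambda_d\cdot q(d,h)=0,\quad\forall h\in R^n.\tag{3}$$

**Lemma 2.4** *If $y\in f(R^n)$ and $\lambda_d\cdot y\le0$ for all $d\in D$, then $y\in S+R_+e$.*

*Proof* Put $\tau=-\inf_x\xi(f(x)-y)$. Since $y$ is a value of $f$ and $\xi(f(x))\ge0$ for all $x$, we have $0\le\tau\le\xi(y)$. By the definition of $\tau$, $y-\tau e\in N$.

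It suffices to show that the infimum is attained. A minimizer $x$ satisfies $f(x)\le_Cy-\tau e$, so that $x\in X^*$ and $y-\tau e\in S$.

If $\tau=0$, any preimage of $y$ is a minimizer. Let $\tau>0$ and $y'=y-\tau e/2$. We show that the nonempty level set $\{x:f(x)\le_Cy'\}$ is bounded.

Otherwise it contains points $x_k$ with $s_k=1/\|x_k\|\to0$ and $z_k=(s_kx_k,s_k)\to(d,0)$. From $F(z_k)\le_Cs_k^2y'$ we get $d\in D$, and therefore $\lambda_d\cdot y'<0$. Since $E_{(d,0)}=\lambda_d^\perp$, there is $h\in R^{n+1}$ with

$$y'+2F((d,0),h)=(\lambda_d\cdot y')e.$$

Then

$$s_k^{-2}F(z_k+s_k^2h)\le_C y'+2F(z_k,h)+s_k^2F(h)\to(\lambda_d\cdot y')e\in-\operatorname{int}C.$$

For large $k$ this contradicts (1). □

The key step is to find a whole ray on which Lemma 2.4 applies. Suppose $D\neq\emptyset$. Then $L\ne0$, and Lemma 2.3 with $z=(0,1)$ gives

$$L(R^n)=\nu^\perp\quad\text{for some }\nu\in\Delta.$$

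The next proof begins by showing that $q_\nu$ has just one negative eigenvalue. This step is an analogue of results of Yuan [13] and Peng and Yuan [10] on problems with two quadratic constraints.

**Lemma 2.5** *If $D\ne\emptyset$, there is $d_0\in D$ such that $\lambda_d\cdot Ld_0\le0$ for all $d\in D$.*

*Proof* Consider the cubic form

$$\omega(h)=\det(Lh,\,q(h),\,e).$$

First, we show that

$$q_\nu(h)<0\ \Longrightarrow\ \omega(h)\ne0.\tag{4}$$

Suppose $q_\nu(h)<0$ and $\omega(h)=0$, and put $w=q(h)-q_\nu(h)e\in\nu^\perp$. If $Lh\ne0$, then $w=-2sLh$ for some $s$, and $F(h,s)=q_\nu(h)e$. If $Lh=0$, choose $h'$ with $2Lh'=-w$. Then $F(h+\epsilon h',1/\epsilon)\to q_\nu(h)e$ as $\epsilon\to0$. Both cases contradict (1), and (4) follows.

Since $f_\nu=q_\nu$ is unbounded below, $q_\nu$ has a negative eigenvalue. It cannot have two, because the odd function $\omega$ vanishes somewhere on every circle centred at the origin. In suitable linear coordinates, therefore, $q_\nu=-a^2+\|b\|^2$, where $a$ is scalar and some coordinates may be absent.

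Put $H=\{a>\|b\|\}$. This is an open convex cone, and

$$\{q_\nu\le0\}=\overline H\cup(-\overline H),\qquad q_\nu(h,h')\le0\quad\forall h,h'\in\overline H.$$

By (4), after changing the sign of $a$ if necessary, $\omega>0$ on $H$. Let $D^+=D\cap\overline H$. Since $q_\nu\le0$ on $D$, we have $D=D^+\cup(-D^+)$.

Second, let $d\in D^+$ with $\lambda_d\ne\nu$. We claim that there is $\kappa_d>0$ such that

$$\det(Ld,y,e)=\kappa_d(\lambda_d-\nu)\cdot y,\qquad\forall y\in R^3.\tag{5}$$

The functionals $\det(Ld,\cdot,e)$ and $\lambda_d-\nu$ are nonzero and vanish on the independent vectors $Ld$ and $e$. So (5) holds with some $\kappa_d\neq0$, and it remains to find its sign.

If $q_\nu(d)<0$, then $d\in H$, and (3) gives $0<\omega(d)=-\kappa_dq_\nu(d)$. Thus $\kappa_d>0$.

If $q_\nu(d)=0$, then $q(d)$ and $Ld$ both lie on the line $\lambda_d^\perp\cap\nu^\perp$. By (2), $q(d)=0$. For $h\in H$ and $t>0$ we have $\omega(d+th)>0$. Dividing by $2t$ and letting $t\to0$, we obtain

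$$0\le\det(Ld,q(d,h),e)=-\kappa_d\,q_\nu(d,h).$$

The functional $q_\nu(d,\cdot)$ is nonzero, since otherwise $E_{(d,0)}\subset\nu^\perp$ and $\lambda_d=\nu$. Being nonpositive on the open set $H$, it is negative there. Again $\kappa_d>0$.

Finally, $L(H)$ is a convex subset of the plane $\nu^\perp$, and it misses $0$ by (4). Hence $L(\overline H)$ lies in a closed half-plane bounded by a line through $0$. Orient $\nu^\perp$ by the area form $\det(\cdot,\cdot,e)$, and measure angles in this half-plane from $0$ to $\pi$.

The vectors $Ld$, $d\in D^+$, are nonzero and form a compact set. Choose $d_0\in D^+$ so that $Ld_0$ has the smallest angle. Then

$$\det(Ld,Ld_0,e)\le0,\qquad\forall d\in D^+.$$

Since $\nu\cdot Ld_0=0$, (5) yields $\lambda_d\cdot Ld_0\le0$ when $\lambda_d\ne\nu$. When $\lambda_d=\nu$ this is immediate. As $\lambda_{-d}=\lambda_d$, the inequality holds on all of $D$. □

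**Theorem 2.1** *Let $m=0$ and $l\le3$, and let $f$ have degree at most two. The following are equivalent:*

(a) *$X^*$ is nonempty and bounded;*

(b) *$q(h)\in\operatorname{int}C$ for every $h\ne0$;*

(c) *(VP) is well-posed in all six senses;*

(d) *(VP) is well-posed in at least one of the six senses.*

*For $C=R^l_+$, condition* (b) *says that every $f_i$ is strongly convex.*

*Proof* (a)⇒(b). We may assume $l=3$, since appending copies of some $f_\lambda$ to $f$ and using the cone $C\times R_+^{3-l}$ does not change $X^*$. By Lemma 2.1, it suffices to refute Assumption 2.1.

If $D=\emptyset$, Lemma 2.4 gives $f(R^n)\subset S+R_+e$. Since $S$ is bounded, every $f_\lambda$ is bounded below, a contradiction.

If $D\ne\emptyset$, take $d_0$ from Lemma 2.5. For $t\ge0$, the point

$$f(td_0)=2tLd_0+t^2q(d_0)$$

satisfies the hypothesis of Lemma 2.4. So $f(td_0)=y_t+\tau_te$ with $y_t\in S$ and $\tau_t\ge0$. From $\nu\cdot f(td_0)\le0$ we get $\tau_t\le-\nu\cdot y_t$. Thus $f(td_0)$ stays bounded as $t\to\infty$, which contradicts $Ld_0\ne0$.

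(b)⇒(c). By Lemma 2.1(1), $X^*\ne\emptyset$, and hence $V\neq\emptyset$. Compactness of the unit sphere gives $a>0$ and $b$ with $(a\|x\|^2-b)e\le_Cf(x)$ for all $x$. For any $v\in V$,

$$\xi(v-f(x))\le\xi(v)+b-a\|x\|^2.$$

So a sequence satisfying (III) is bounded. Each of its limit points $\bar x$ satisfies $\xi(v-f(\bar x))\ge0$ for all $v\in V$. Since $f(R^n)\subset f(X^*)+C\subset V+C$, we get $\xi(f(x)-f(\bar x))\ge0$ for all $x$, that is, $\bar x\in X^*$. This proves type III well-posedness in both versions.

The implications (c)⇒(d)⇒(a) are clear. □

**Remark 2** A scalar polynomial of degree at most three that has a global minimizer has degree at most two. So Theorem 2.1 also settles the class $(1,0,3)$.

For one constraint we use the S-lemma (see [11]): if $f$ and $\gamma$ are real quadratic functions, $\gamma$ is negative somewhere, and $f\ge0$ wherever $\gamma\le0$, then $f+\mu\gamma\ge0$ on $R^n$ for some $\mu\ge0$.

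**Theorem 2.2** *A problem of class $(1,1,2)$ is type* III *LP well-posed in the generalized sense if and only if $X^*$ is nonempty and compact.*

*Proof* Only sufficiency needs proof. Write the problem as $\min\{f(x):\gamma(x)\le0\}$, with $0\in X^*$ and $f(0)=0$. Let $\limsup f(x_k)\le0$ and $\limsup\gamma(x_k)\le0$. All limit points of $\{x_k\}$ lie in $X^*$. It therefore suffices to exclude $\|x_k\|\to\infty$ with $x_k/\|x_k\|\to d$.

In that case the coefficients of $t^2$ in $f(td)$ and $\gamma(td)$ are nonpositive. Since $X^*=\{f\le0,\gamma\le0\}$ contains no ray, both coefficients vanish, and

$$f(td)=at,\qquad\gamma(td)=\gamma(0)+bt,\qquad ab<0.$$

The S-lemma gives $\phi=f+\mu\gamma\ge0$. Restricting to $Rd$ shows that $a+\mu b=0$, $\mu>0$ and $\gamma(0)=0$. Thus $\phi$ is a positive semidefinite form whose kernel $M$ contains $d$. Moreover, $\{x\in M:\gamma(x)=0\}\subset X^*$.

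We have $\gamma(w+td)=\gamma(w)+t\beta(w)$, where $\beta$ is affine and $\beta(0)=b\ne0$. If $M\ne Rd$, there are arbitrarily long $w\in M\cap d^\perp$ with $\beta(w)\ne0$. Solving $\gamma(w+td)=0$ for $t$ would make $X^*$ unbounded. Hence $M=Rd$.

Since $\phi(x_k)\to0$, we can write $x_k=w_k+t_kd$ with $w_k\to0$ and $|t_k|\to\infty$. Then $|\gamma(x_k)|\to\infty$. But $\mu\gamma(x_k)\ge-f(x_k)$ and $\limsup\gamma(x_k)\le0$ give $\gamma(x_k)\to0$, a contradiction. □

## 3 Ill-posed problems with a unique weakly efficient solution

We first show that Theorem 2.2 fails for the other three notions.

**Example 3.1** Minimize $y^2-x(1+y)$ subject to $x(1+y)\le0$. The unique solution is $(0,0)$, with value $0$. The points $(k,-1+1/k)$ lie within $1/k$ of the feasible line $y=-1$, and their values tend to $0$. So the problem is not type I LP well-posed.

By Theorem 2.2 it is well-posed in all three generalized senses. Hence uniform continuity of $g$ cannot be omitted from Theorem 3.5 of [7], even for quadratic data.

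The remaining examples have the following property:

$$X^*=\{x^*\},\ \text{ and some }\{x_k\}\subset X_0\text{ satisfies }\|x_k\|\to\infty,\ f(x_k)\to f(x^*).\tag{6}$$

Such a sequence is feasible and satisfies (I). Thus (6) excludes all six notions of well-posedness.

**Theorem 3.1** *For every pointed closed convex cone $C\subset R^5$ with nonempty interior, there is a quadratic map $f:R^7\to R^5$ whose unconstrained problem satisfies* (6).

*Proof* Let $U$, $W$ and $Y$ be the spaces of binary forms of degrees one, three and four, restricted to the unit circle:

$$\begin{aligned}U&=\operatorname{span}\{\cos\theta,\sin\theta\},\\ W&=\operatorname{span}\{\cos\theta,\sin\theta,\cos3\theta,\sin3\theta\},\\ Y&=\operatorname{span}\{1,\cos2\theta,\sin2\theta,\cos4\theta,\sin4\theta\}.\end{aligned}$$

We identify $R^5$ with $Y$ so that $e$ is the constant function $1$ and all members of $C$ are nonnegative functions. To do so, take $\lambda\in\Delta$ that is positive on $C\setminus\{0\}$, and an isomorphism $T$ from $\lambda^\perp$ onto the functions in $Y$ of mean zero. The base $\{c\in C:\lambda\cdot c=1\}$ is compact. Hence, for small $\epsilon>0$, the isomorphism

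$$y\mapsto\lambda\cdot y+\epsilon T\big(y-(\lambda\cdot y)e\big)$$

has the required properties.

Write $w\in W$ as $w=t\sin3\theta+w'$ with $w'\in\operatorname{span}\{\cos\theta,\sin\theta,\cos3\theta\}$. Let $\|w'\|$ be the Euclidean norm of the three coefficients of $w'$. For $x=(u,w,s)\in U\times W\times R\cong R^7$, define

$$f(x)(\theta)=u(\theta)w(\theta)+\|w'\|^2+\big(s+(t-1)\cos2\theta\big)^2.$$

This is a quadratic map into $Y$. It vanishes at $x^*=(0,\sin3\theta,0)$.

First, we show that $f(x)(\theta)\le0$ for all $\theta$ only if $x=x^*$. Since $w(\theta+\pi)=-w(\theta)$, the function $w$ has a zero. Evaluating $f(x)$ there gives $w'=0$. Evaluating next at $\theta=0$ and $\theta=\pi/3$ gives

$$s+(t-1)=0,\qquad s-\tfrac12(t-1)=0.$$

So $t=1$, $s=0$ and $u(\theta)\sin3\theta\le0$. This last function has mean zero, and hence $u=0$. In particular, $x^*\in X^*$.

Second, we show that every $y\in Y$ with a zero $\theta_0$ is a limit of $f(x_k)$ with $\|x_k\|\to\infty$. Put $s_0=\cos2\theta_0$. The quartic form $y-(s_0-\cos2\theta)^2$ vanishes at $\theta_0$. It therefore factors as $u_0w_0$, where $u_0=\sin(\theta-\theta_0)$ and $w_0\in W$. Consequently,

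$$f(ku_0,\,w_0/k,\,s_0)\to u_0w_0+(s_0-\cos2\theta)^2=y.$$

Now let $x\ne x^*$. By the first step, $\delta=\max_\theta f(x)(\theta)>0$. By the second, $f(x)-\delta e$ is a limit of values of $f$, so $x\notin X^*$. Thus $X^*=\{x^*\}$. The second step with $y=0$ completes the proof of (6). □

For $C=R^2_+$ we use a similar test. Suppose that

- $x^*$ is the only feasible point with $f\le_C0$, and $f(x^*)=0$;
- for each $a\ge0$, both $(0,-a)$ and $(-a,0)$ are limits of $f$ along feasible sequences tending to infinity.

Then every feasible $x\ne x^*$ has a positive objective and is strictly dominated. Hence (6) holds.

**Example 3.2** (class $(2,1,2)$) On $R^4$, minimize

$$f_1=z(y+z)+(w-1)^2,\qquad f_2=z(x+z)+(w+1)^2$$

subject to $xy+(z-1)^2\le4$.

Suppose $f_1\le0$ and $f_2\le0$. Then $z\ne0$, and

$$z^2xy\ge\big(z^2+(w-1)^2\big)\big(z^2+(w+1)^2\big)=4z^2+(z^2+w^2-1)^2.$$

Feasibility forces $z=1$, $w=0$ and $xy=4$. Since then $x,y\le-2$, the point is $(x,y,z,w)=(-2,-2,1,0)$, where $f=0$.

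Along the feasible sequences

$$(-(4+a)k,\,0,\,1/k,\,1)\qquad\text{and}\qquad(0,\,-(4+a)k,\,1/k,\,-1),$$

the values of $f$ tend to $(0,-a)$ and $(-a,0)$. So (6) holds.

**Example 3.3** (classes $(2,0,3)$ and $(1,1,3)$) On $R^4$, let

$$f_1=tu^2+(u-v)^2+w^2,\qquad f_2=-tv^2+(u-v)^2+(w+u-1)^2.$$

Suppose $f_1\le0$ and $f_2\le0$. Using $f_1$ if $t\ge0$ and $f_2$ if $t\le0$, we get $u=v$ and $tu^2=0$. The two inequalities then give $(t,u,v,w)=(0,1,1,0)$, where $f=0$.

Along

$$((1+a)k^2,\,0,\,1/k,\,0)\qquad\text{and}\qquad(-(1+a)k^2,\,1/k,\,0,\,1),$$

the values of $f$ tend to $(0,-a)$ and $(-a,0)$. So the unconstrained problem satisfies (6). The problem $\min\{f_1:f_2\le0\}$ has the same unique solution, and the first sequence with $a=1$ shows that it also satisfies (6).

**Example 3.4** (classes $(1,2,2)$ and $(1,0,4)$) These are variants of the familiar nonattainment example $x^2+(xy-1)^2$. Put $\gamma_1=xy-1$ and $\gamma_2=x^2-x$, and consider

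$$\min\{-\gamma_1-\gamma_2:\ \gamma_1\le0,\ \gamma_2\le0\}\qquad\text{and}\qquad\min\,(\gamma_1^2+\gamma_2^2).$$

Each has the unique solution $(1,1)$, with value $0$. For each, $(1/k,k)$ is a feasible sequence whose values tend to $0$.

**Theorem 3.2** *Let $l\ge1$, $m\ge0$ and $p\ge2$, and suppose that $(l,m,p)$ is none of*

$$(1,0,2),\ (2,0,2),\ (3,0,2),\ (4,0,2),\ (1,0,3),\ (1,1,2).$$

*Then, for all cones $C$ and $K$ as in Sect. 1, some problem of class $(l,m,p)$ has exactly one weakly efficient point and is well-posed in none of the six senses.*

*Proof* The triple $(l,m,p)$ is componentwise at least one of

$$(5,0,2),\ (2,0,3),\ (1,0,4),\ (2,1,2),\ (1,1,3),\ (1,2,2).$$

Call that triple $(l_0,m_0,p_0)$. Choose an $l_0$-dimensional subspace $Y_0\subset R^l$ containing $e$. The cone $C\cap Y_0$ is pointed, and its interior in $Y_0$ is $Y_0\cap\operatorname{int}C$. If $l_0\le2$, it is linearly isomorphic to $R^{l_0}_+$.

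If $m_0>0$, choose in the same way a section of $K$ isomorphic to $R^{m_0}_+$. If $m_0=0$, take $g=0$. Now place the corresponding problem from Theorem 3.1 or Examples 3.2–3.4 in these subspaces. This changes neither $X_0$ nor $X^*$, so (6) persists. □

**Remark 3** We do not know whether Theorem 2.1 holds for $l=4$. Our proof uses $l=3$ in Lemmas 2.2 and 2.3, and again in Lemma 2.5, where the vectors $Ld$ are ordered by angle. Thus the least number of quadratic criteria admitting an unconstrained counterexample is four or five.

## 4 Application to penalty methods

Let $l=1$, $C=R_+$ and $\alpha>0$, and put $P_r(x)=f(x)+r\,d_K^\alpha(g(x))$. Call $\{x_k\}$ a *penalty sequence* if

$$P_{r_k}(x_k)\le\inf P_{r_k}+\epsilon_k\quad\text{with }r_k\to\infty,\ 0<\epsilon_k\to0.$$

In this setting, Theorem 4.1 of [7] assumes that some $P_{\bar r}$, $\bar r>0$, is bounded below and that (VP) is type III LP well-posed in the generalized sense. It concludes that every penalty sequence has a limit point and that all its limit points lie in $X^*$.

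**Theorem 4.1** *For scalar problems with quadratic data, the well-posedness hypothesis above can be replaced by nonemptiness and compactness of $X^*$ when $m=1$. When $m=2$, this replacement fails for every $\alpha\ge1$.*

*Proof* The first assertion follows from Theorem 2.2.

For the second, take the constrained problem of Example 3.4. It satisfies $f\ge-\sqrt2\,d_K(g)$, so

$$\inf P_r\ge-\delta(r),\qquad\delta(r)=\sup_{\sigma\ge0}\big(\sqrt2\,\sigma-r\sigma^\alpha\big).$$

For $\alpha\ge1$, the number $\delta(r)$ is finite when $r\ge\sqrt2$ and tends to $0$ as $r\to\infty$. The feasible points $x_k=(1/k,k)$ satisfy $P_r(x_k)\le1/k$ for every $r$. They therefore form a penalty sequence with $r_k=k+1$ and $\epsilon_k=1/k+\delta(r_k)$. This sequence has no limit point. □

## References

1. Deng, S.: Characterizations of the nonemptiness and compactness of solution sets in convex vector optimization. J. Optim. Theory Appl. **96**, 123–131 (1998)
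2. Deng, S.: Coercivity properties and well-posedness in vector optimization. RAIRO Oper. Res. **37**, 195–208 (2003)
3. Dines, L.L.: On the mapping of quadratic forms. Bull. Amer. Math. Soc. **47**, 494–498 (1941)
4. Flores-Bazán, F., Opazo, F.: Characterizing the convexity of joint-range for a pair of inhomogeneous quadratic functions and strong duality. Minimax Theory Appl. **1**, 257–290 (2016)
5. Flores-Bazán, F., Vera, C.: Characterization of the nonemptiness and compactness of solution sets in convex and nonconvex vector optimization. J. Optim. Theory Appl. **130**, 185–207 (2006)
6. Hoang, T.N., Nguyen, H.Q.: Hidden convexity of the joint range of three quadratic forms and applications. arXiv:2610.30706 (2026)
7. Huang, X.X., Yang, X.Q.: Levitin–Polyak well-posedness of constrained vector optimization problems. J. Glob. Optim. **37**, 287–304 (2007)
8. Levitin, E.S., Polyak, B.T.: Convergence of minimizing sequences in conditional extremum problems. Soviet Math. Dokl. **7**, 764–767 (1966)
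9. Nghi, T.V., Kien, L.N., Tuyen, N.V.: On the existence and the stability of solutions in nonconvex vector optimization. arXiv:2502.17974 (2025)
10. Peng, J.M., Yuan, Y.: Optimality conditions for the minimization of a quadratic with two quadratic constraints. SIAM J. Optim. **7**, 579–594 (1997)
11. Pólik, I., Terlaky, T.: A survey of the S-lemma. SIAM Rev. **49**, 371–418 (2007)
12. Tykhonov, A.N.: On the stability of the functional optimization problem. USSR Comput. Math. Math. Phys. **6**, 28–33 (1966)
13. Yuan, Y.: On a subproblem of trust region algorithms for constrained optimization. Math. Program. **47**, 53–63 (1990)
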